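\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\IS}{\mathcal{IS}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\Sn}{\operatorname{Sn}}
\newcommand{\Sec}{\operatorname{Sec}}
\newcommand{\inp}{\mathsf{in}}
\newcommand{\DK}{\mathsf{D}}
\newcommand{\CK}{\mathsf{C}}

\title{Chordal Input Models and the Limits of the\\ Epistemic Approach to Wait-Free Task Computability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Goubault, Ledent and Rajsbaum, a distributed task is an action model over an initial simplicial model. One proves it unsolvable by finding knowledge that it requires and that communication does not provide. We determine the initial models on which this method always works. We consider finite tasks, iterated immediate snapshots, any number of agents, and finite initial models whose worlds have distinct valuations. The answer depends on the inclusion graph of the non-empty intersections of facets. If this graph is chordal, a single formula, independent of the task and built with distributed knowledge and fixpoints, characterizes the unsolvable tasks. Otherwise, some unsolvable task is bisimilar to the one-round protocol, so no epistemic formula about the inputs separates the two. The local version of the same condition is the exact boundary of decidability. For a fixed initial model that is chordal inside each facet, solvability is decidable in polynomial time and logarithmically many rounds suffice. For every other such initial model, solvability is undecidable.
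\end{abstract}

\section{Introduction}

A simplicial model describes what a group of agents knows: its facets are the possible worlds, and two worlds share a vertex when an agent cannot tell them apart. Goubault, Ledent and Rajsbaum~\cite{GLR} use such models, together with dynamic epistemic logic (DEL), to study distributed tasks. From an initial model $\cI$ they build a model $\cI[\IS^r]$ of what is known after $r$ rounds of immediate snapshots, and a model $\cI[\cT]$ of what must be known to solve a task $\cT$. By their knowledge gain theorem, a positive formula that is valid in $\cI[\cT]$ but not in $\cI[\IS^r]$ rules out a solution in $r$ rounds. They interpret solvability as the presence of enough knowledge. They also point out that solvability is undecidable in general, and leave the logical meaning of this fact for further study.

Their framework has a feature that sets it apart from the usual topological one. A task constrains only complete input configurations, and says nothing about which agents participate. Thus, what can be required of a group of agents running on its own depends entirely on what that group does not know initially. This suggests fixing $\cI$ and letting the task vary. For which $\cI$ does lack of knowledge explain \emph{every} impossibility? For which $\cI$ is solvability decidable?

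We answer both questions for finite tasks and any number of agents, assuming that $\cI$ is finite and that its worlds have distinct valuations. Call a non-empty intersection of facets a \emph{closed face}. The closed faces are the states of information that a group can reach by pooling its initial knowledge. Join two of them by an edge when one contains the other. We say that $\cI$ is \emph{chordal} if this graph has no induced cycle of length at least four, and \emph{locally chordal} if there is no such cycle among the faces of a single world.

Our first result is that the logical method is complete exactly on the chordal models (Theorem~\ref{thm:logic}). On a chordal model, one positive formula is valid in $\cI[\cT]$ precisely when $\cT$ is unsolvable, and it works for all tasks and all numbers of rounds. It uses distributed knowledge and a fixpoint operator. On any other model, we construct an unsolvable task for which $\cI[\cT]$ is bisimilar to $\cI[\IS^1]$. There the method cannot be repaired by adding common knowledge, distributed knowledge or fixpoints, as long as the atomic propositions speak about inputs.

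Our second result is that solvability is decidable exactly on the locally chordal models (Theorem~\ref{thm:decide}). For each fixed $\cI$, the problem is either in polynomial time or undecidable. The worst-case number of rounds needed by solvable tasks of size $m$ is either zero, or $\Theta(\log m)$, or not bounded by any computable function. The classification reveals two minimal sources of undecidability. One is a cycle of agents, as in loop agreement. The other involves four agents and no such cycle: its loop appears only after communication, in the link of a vertex of the protocol complex.

\paragraph*{Related work.}
The logical method was shown to fail for equality negation in~\cite{GLLR}, and for tasks given by covering spaces of the input complex in~\cite{DGLLR}. These are the closest predecessors of Theorem~\ref{thm:logic}, and we take from them the use of bisimulation. Our counterexamples exist on all non-chordal models, including contractible ones, and we prove a matching converse. Distributed knowledge yields obstructions to one-round set agreement (see~\cite{YN}, which builds on work of Nishida), but Hoshino~\cite{Hoshino} showed that it does not for multi-round protocols. He also showed how to decide whether a given finite protocol and task admit an obstruction. Nishimura~\cite{Nishimura} extended knowledge gain to the epistemic $\mu$-calculus, which contains our language. In~\cite{GLLR,DGLLR,Nishimura} the language is further enriched with atoms for decision values; we do not consider that extension.

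Solvability is decidable for two processes~\cite{BMZ} and undecidable for three~\cite{GK,HR}. As in the latter papers, our reductions start from the contractibility of loops. The importance of links for colored tasks is known from~\cite{HS,HKR}; see~\cite{AFPR,General} for recent work on the solvability of general tasks. We know of no earlier classification by the initial model.

Theorem~\ref{thm:logic} is in the spirit of the theorem that pairwise consistency of relations implies global consistency exactly for acyclic database schemes~\cite{BFMY}. Join trees and parity counterexamples are standard tools in that area. Orders with a chordal comparability graph are known as cycle-free orders~\cite{MS}. Lemma~\ref{lem:extend} is a colored, relative counterpart of approximate agreement on trees and chordal graphs~\cite{NR}. Finally, in distributed synthesis, hierarchical information gives decidability~\cite{BMB} and an information fork destroys it~\cite{FS}. For wait-free tasks, we find that a fork alone costs only logarithmically many rounds.

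\section{Simplicial models, tasks and closed faces}

We recall the setting of~\cite{GLR} and then introduce the classes of initial models that we study.

\paragraph{Simplicial models.}
Let $A$ be a set of $n+1$ agents. All complexes are finite, and we allow the empty simplex. A complex is \emph{chromatic} if it has a coloring $\chi$ of its vertices by agents that is injective on each simplex. A \emph{chromatic map} is a simplicial map that preserves colors. We identify a simplex with the complex of its faces. Two simplexes \emph{agree on} $J\subseteq A$ if they have the same vertex of each color in $J$. A \emph{$J$-gallery} is a non-empty sequence of facets that all agree on $J$, in which consecutive facets differ in at most one vertex.

A \emph{simplicial model} is a pure chromatic complex of dimension $n$ whose vertices are labeled with sets of atomic propositions. The valuation of a facet, or \emph{world}, is the union of its labels. Morphisms are chromatic maps that preserve labels. Throughout the paper, $\cI$ is a finite simplicial model, with underlying complex $I$, in which \emph{distinct facets have distinct valuations}. Each facet $X$ is therefore the only world of $\cI$ satisfying some conjunction of literals $\inp_X$.

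\paragraph{Immediate snapshots.}
The standard chromatic subdivision $\Ch W$ of a chromatic complex $W$ has a vertex $(v,\sigma)$, of color $\chi(v)$, whenever $v\in\sigma\in W$. We call $\sigma$ its \emph{view}. Vertices of distinct colors form a simplex when their views are nested and, for any two of them $(v,\sigma)$ and $(v',\sigma')$, $v\in\sigma'$ implies $\sigma\subseteq\sigma'$. The projection $\pi(v,\sigma)=v$ is chromatic.

The full-information model $\cI[\IS^r]$ is $\Ch^r I$, with labels pulled back along $\pi^r$. A vertex $u$ of $\Ch^r I$ is a \emph{copy of} the input vertex $\pi^r(u)$. We use two facts. The first follows from the definition; for the second, see~\cite{HKR,RS}.
\begin{itemize}
\item[(S1)] $\Ch$ commutes with unions and intersections of subcomplexes. If $Z\subseteq W$, then $\Ch Z$ is an induced subcomplex of $\Ch W$.
\item[(S2)] $\Ch^r W$ is a subdivision of $W$ whose mesh tends to $0$. For a simplex $\sigma$, the complex $\Ch^r\sigma$ is a combinatorial ball. In it, the link of a boundary vertex is a ball, and any two facets that agree on $J$ are joined by a $J$-gallery. An edge is subdivided into $3^r$ edges.
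\end{itemize}

\paragraph{Tasks.}
A task $\cT$ is a finite pure chromatic complex $T$ of dimension $n$ with a precondition on each facet. Its \emph{size} $m$ is its number of facets. Let $T_X$ be the subcomplex generated by the facets whose precondition holds at the facet $X$ of $I$. Thanks to the formulas $\inp_X$, these sets of facets can be prescribed arbitrarily. As input to an algorithm, a task is given by listing them.

The product update $\cI[\cT]$ has a facet $X\times z$, with the valuation of $X$, for each facet $z$ of $T_X$. Two facets $X\times z$ and $X'\times z'$ agree on $J$ when $X,X'$ do and $z,z'$ do. In~\cite{GLR}, a solution is a morphism $\cI[\IS^r]\to\cI[\cT]$ commuting with the projections to $\cI$. Equivalently, a \emph{solution in $r$ rounds} is a chromatic map
\[
\delta:\Ch^r I\to T\qquad\text{such that}\qquad \delta(\Ch^r X)\subseteq T_X\ \text{ for every facet $X$ of $I$.}
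\]
The task is \emph{solvable} if it has a solution for some $r\geq0$.

\paragraph{Syntax and obstructions.}
The \emph{positive formulas} are
\[
\varphi::=p\mid\neg p\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\DK_J\varphi\mid\CK^X_J\varphi,
\]
where $p$ is an atom, $J\subseteq A$, and $X$ is a facet of $I$. Distributed knowledge $\DK_J\varphi$ holds at a world $Y$ if $\varphi$ holds at every world that agrees with $Y$ on $J$. Thus $\DK_{\{a\}}$ is $K_a$, and $\DK_\emptyset$ is the universal modality. The formula $\CK^X_J\varphi$ holds at $Y$ if $\varphi$ holds at the end of every $J$-gallery that starts at $Y$ and consists of worlds satisfying $\inp_X$. This is a relativized form of common distributed knowledge. In the language of~\cite{Nishimura}, it is
\[
\nu Z.\ \neg\inp_X\vee\Bigl(\varphi\wedge\bigwedge_{a\notin J}\DK_{A\setminus\{a\}}Z\Bigr).
\]

Morphisms preserve valuations, agreement and galleries. Hence the knowledge gain theorem~\cite{GLR,Nishimura} applies: if $f$ is a morphism, a positive formula true at $f(Y)$ is true at $Y$. An \emph{obstruction for $r$ rounds} is a positive formula that is valid in $\cI[\cT]$ and not in $\cI[\IS^r]$.

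Two models are \emph{bisimilar} if some relation between their worlds, total in both directions, preserves valuations and has the back-and-forth property for agreement on every $J\subseteq A$. Bisimilar models validate the same formulas built from the operators above, even with arbitrary negations and fixpoints.

\paragraph{Closed faces.}
A \emph{closed face} is a non-empty intersection of one or more facets of $I$. Let $\cC$ be the set of closed faces. The smallest closed face containing a non-empty simplex $\sigma$ consists of the local states that the agents of $\sigma$ can infer together. Let $G(\cI)$ be the graph on $\cC$ in which distinct faces are adjacent when one contains the other. A graph is chordal if it has no induced cycle of length at least four.

\begin{definition}
The model $\cI$ is \emph{chordal} if $G(\cI)$ is chordal. It is \emph{locally chordal} if, for every facet $X$, the closed faces contained in $X$ induce a chordal subgraph. It is \emph{hierarchical} if, for every facet $X$, they form a chain.
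\end{definition}

A closed face is \emph{linear} if the closed faces contained in it form a chain, and \emph{forked} otherwise. We single out two configurations of closed faces.
\begin{itemize}
\item A \emph{butterfly} consists of incomparable $D,E$ and incomparable $B,C$ with $D\cup E\subseteq B\cap C$.
\item A \emph{ring} consists of faces $B_i$, for $i\in\mathbb Z/k$ with $k\geq3$, for which there are vertices $v_j$ such that $v_j\in B_i$ if and only if $j\in\{i,i+1\}$.
\end{itemize}

\begin{lemma}\label{lem:patterns}
The model $\cI$ is chordal if and only if it has no butterfly and no ring. It is locally chordal if and only if no facet contains all the faces of a butterfly or of a ring.
\end{lemma}

\begin{proof}
The same argument works among all closed faces and among those contained in a given facet.

A butterfly is the same thing as an induced $4$-cycle. Given a ring, put $D_i=B_{i-1}\cap B_i$. Among the $v_j$, the face $D_i$ contains only $v_i$, and $B_i$ contains only $v_i$ and $v_{i+1}$. So the faces $D_i$ and $B_i$ induce a cycle of length $2k$.

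Conversely, suppose there is no butterfly, and take an induced cycle of length at least four. By transitivity its inclusions alternate, so it reads $D_0\subset B_0\supset D_1\subset\dots\subset B_{k-1}\supset D_0$, with $k\geq3$. Each $D_i$ lies in two incomparable faces, so it is linear. The sets $D_i\cap B_j$, for $j\notin\{i-1,i\}$, are empty or are closed faces strictly contained in $D_i$. They form a chain, so some $v_i\in D_i$ avoids them all. This gives a ring.
\end{proof}

Both configurations contain a forked face, so hierarchical models are chordal. Chordal models are clearly locally chordal. In a locally chordal model, the absence of butterflies inside facets has two consequences.
\begin{itemize}
\item[(L1)] The intersection of two incomparable closed faces of a facet is linear or empty.
\item[(L2)] If $\tau$ is forked and $\tau\subseteq\omega\in\cC$, the closed faces between $\tau$ and $\omega$ form a chain.
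\end{itemize}

\begin{example}\label{ex:row}
The first example in~\cite{GLR} has agents $b,g,w$ and three triangles $X_1,X_2,X_3$. The first two share their $gw$-edge, and the last two share their $b$-vertex. The graph $G(\cI)$ is a path on five nodes. So, with distinct valuations, this is a chordal model. It is not hierarchical, because $X_2$ is forked.
\end{example}

\section{Task solvability via trees}

We show in this section that, over a locally chordal model, every solvable task has a solution that factors through complexes built from small trees.

\subsection{Labeled trees and their complexes}

A \emph{lower cover} of a closed face is a maximal closed face strictly contained in it. A \emph{flag} is a chain $\sigma_1\subset\dots\subset\sigma_j$ of closed faces, where $\sigma_1$ is minimal and each face is a lower cover of the next. We say that it \emph{ends at} $\sigma_j$.

Exactly one flag $\kappa_S$ ends at a given linear face $S$. It consists of all the closed faces contained in $S$, and it is an initial segment of every flag through $S$. We write $\kappa\wedge\kappa'$ for the largest linear face that belongs to both flags $\kappa$ and $\kappa'$, and set $\kappa\wedge\kappa'=\emptyset$ if there is none.

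A \emph{labeled tree} is a finite tree whose edges are labeled with sets of vertices of $I$. A \emph{marking} by a set of flags assigns a node $t_\kappa$ to each of these flags. It is \emph{coherent} if every label on the path from $t_\kappa$ to $t_{\kappa'}$ contains $\kappa\wedge\kappa'$.

\begin{lemma}[joining]\label{lem:join}
Let $B_1,\dots,B_k$ be pairwise incomparable closed faces, with no ring among them, whose pairwise intersections are linear or empty. Let $\Gamma_1,\dots,\Gamma_k$ be disjoint labeled trees, with $\Gamma_i$ coherently marked by the flags ending at $B_i$. One can add $k-1$ edges to obtain a coherently marked tree, each new edge joining two marked nodes $t_\kappa,t_{\kappa'}$ and having label $\kappa\wedge\kappa'$.
\end{lemma}

\begin{proof}
A finite family of sets with no ring is $\beta$-acyclic, hence $\alpha$-acyclic~\cite{Fagin}, and so has a \emph{join tree}~\cite{BFMY}. This is a tree on the family in which the intersection of any two members is contained in every member on the path between them.

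For each edge $B_iB_j$ of a join tree, choose flags $\kappa,\kappa'$ ending at $B_i,B_j$, both passing through $B_i\cap B_j$ if it is non-empty. Add an edge from $t_\kappa$ to $t_{\kappa'}$, with label $\kappa\wedge\kappa'=B_i\cap B_j$.

To check coherence, take any flags $\kappa,\kappa'$ ending at distinct faces $B_i,B_j$, with $S=\kappa\wedge\kappa'\neq\emptyset$. Since $S\subseteq B_i\cap B_j$, the label $M$ of each new edge on the path from $t_\kappa$ to $t_{\kappa'}$ contains $S$. Since $M$ is linear, the two flags chosen for that edge pass through $S$. Each remaining piece of the path lies in one $\Gamma_h$ and joins marked nodes whose flags pass through $S$. Its labels therefore contain $S$ too.
\end{proof}

For a closed face $\tau$, a \emph{$\tau$-tree} is a labeled tree in which every label $U$ satisfies $U\subseteq\tau$ and $|\tau\setminus U|\leq1$. For a node $t$ and a vertex $v\in\tau$, let $[t]_v$ be the set of nodes reachable from $t$ along edges whose labels contain $v$. The chromatic complex $Q(\Gamma)$ of a $\tau$-tree $\Gamma$ has the facets
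\[
[t]=\{(v,[t]_v):v\in\tau\},
\]
where $(v,[t]_v)$ has color $\chi(v)$. This is the gluing construction of~\cite{GLR}, applied to a tree-shaped Kripke frame. Partial maps into such a complex can always be extended after a few rounds.

\begin{lemma}[extension]\label{lem:extend}
Let $\Gamma$ be a $\tau$-tree with $N$ nodes and degrees at most $\Delta$, where $\Delta\geq1$. Let $Z\subseteq W$ be chromatic complexes with colors in $\chi(\tau)$, and let $f:Z\to Q(\Gamma)$ be chromatic. For every integer $s\geq4\Delta\ln N$, there is a chromatic map $\Ch^sW\to Q(\Gamma)$ that equals $f\pi^s$ on $\Ch^sZ$.
\end{lemma}

\begin{proof}
We use induction on $N$. If $N=1$, map each vertex to the unique vertex of its color.

Let $N\geq2$, and take a centroid of $\Gamma$. Its largest branch has between $(N-1)/\Delta\geq N/(2\Delta)$ and $N/2$ nodes. Cutting off this branch along an edge, with label $U$ say, leaves trees $\Gamma_1,\Gamma_2$ of sizes $N_i\leq(1-\frac1{2\Delta})N$. Hence $s-2\geq4\Delta\ln N_i$.

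The complex $Q(\Gamma)$ is the union of $Q_1=Q(\Gamma_1)$ and $Q_2=Q(\Gamma_2)$, which intersect in one simplex $\mu$ with colors $\chi(U)$. Give the vertices of $\mu$ \emph{side} $0$, and the other vertices of $Q_i$ side $i$. No simplex of $Q(\Gamma)$ contains both sides $1$ and $2$.

We now give a side to each vertex $w=(u,\theta)$ of $\Ch^2W$, where $u\in\theta\in\Ch W$.
\begin{itemize}
\item If $w\in\Ch^2Z$, it gets the side of $f\pi^2(w)$.
\item If $w\notin\Ch^2Z$ and $\chi(w)\in\chi(U)$, it gets side $0$.
\item Otherwise, let $\theta^\circ$ be the set of vertices of $\theta$ that lie in $\Ch Z$. By (S1), it is a simplex of $\Ch Z$. Then $w$ gets side $2$ if $f\pi(\theta^\circ)$ has a vertex of side $2$, and side $1$ if not.
\end{itemize}

We claim that no edge of $\Ch^2W$ joins sides $1$ and $2$. If both its ends are in $\Ch^2Z$, so is the edge, by (S1), and the claim follows because $f\pi^2$ is simplicial. If neither is, one end has side $0$, because at most one color lies outside $\chi(U)$. Finally, let the ends be $(u,\theta)\notin\Ch^2Z$ and $(u',\theta')\in\Ch^2Z$. The views are nested, $\theta'\in\Ch Z$ and $\theta\notin\Ch Z$. So $\theta'\subseteq\theta$, and $u'\in\theta^\circ$. As $f\pi(\theta^\circ)$ does not contain both sides $1$ and $2$, the rules do not give the two ends opposite sides.

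Let $W_0$ be the subcomplex of $\Ch^2W$ induced by side $0$, and for $i=1,2$ let $W_i$ be induced by sides $0$ and $i$. Then $\Ch^2W=W_1\cup W_2$ and $W_0=W_1\cap W_2$. Define a chromatic map
\[
f_i:W_0\cup(W_i\cap\Ch^2Z)\to Q_i
\]
by sending $W_0$ to $\mu$ according to colors, and by $f\pi^2$ on $W_i\cap\Ch^2Z$. The two definitions agree where both apply. By induction, $f_i\pi^{s-2}$ extends to a chromatic map $\Ch^{s-2}W_i\to Q_i$. The two extensions agree on $\Ch^{s-2}W_0$, so by (S1) they glue to the required map.
\end{proof}

\subsection{A criterion for locally chordal models}

In this subsection $\cI$ is locally chordal, and $\cT$ is a task of size $m$.

A \emph{flag assignment} $g$ gives, for each flag $\kappa$ ending at $\sigma$, a simplex $g(\kappa)$ of $T$ with colors $\chi(\sigma)$. We require that $g(\kappa')\subseteq g(\kappa)$ when $\kappa'$ is an initial segment of $\kappa$, and that $g(\kappa)\in T_X$ when $\kappa$ ends at a facet $X$. It records the decisions in executions where larger and larger groups run one after the other.

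A \emph{section} over a forked face $\tau$ is a family $z=(z_\omega)$ of simplexes of $T$, indexed by the closed faces $\omega\supseteq\tau$. We require that $z_\omega$ has colors $\chi(\omega)$, that $z_\omega\subseteq z_{\omega'}$ when $\omega\subseteq\omega'$, and that $z_X\in T_X$ for facets $X$. The set $\Sec(\tau)$ of sections has at most $m^F$ elements, where $F$ is the number of facets of $I$. Each closed $\omega\supseteq\tau$ is forked, and $z$ restricts to a section $z|\omega$ over $\omega$.

By (L2), a flag $\kappa$ ending at a forked face $\tau$ has exactly one extension ending at each closed $\omega\supseteq\tau$. The values of $g$ on these extensions form a section $g_\kappa\in\Sec(\tau)$.

\begin{definition}
We define equivalence relations $\approx_S$ on $\Sec(\tau)$, for $S\subseteq\tau$, by downward induction on the forked face $\tau$. Let $U\subseteq\tau$ with $|\tau\setminus U|\leq1$. A pair $z,z'$ is a \emph{$U$-step} if $z_\tau$ and $z'_\tau$ agree on $\chi(U)$, and
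\[
z|\omega\approx_U z'|\omega\qquad\text{for every closed }\omega\supsetneq\tau.
\]
We put $z\approx_Sz'$ if $z$ and $z'$ are connected by a sequence of steps, each a $U$-step for some $U\supseteq S$.
\end{definition}

A pair $z,z$ is always a $\tau$-step. If $\tau$ is a facet $X$, sections are facets of $T_X$, and $z\approx_Sz'$ means that a $\chi(S)$-gallery in $T_X$ joins them.

\begin{theorem}[solvability criterion]\label{thm:criterion}
Let $\cI$ be locally chordal. A task is solvable if and only if it has a flag assignment $g$ such that
\begin{equation}\label{eq:crit}
g_\kappa\approx_{\kappa\wedge\kappa'}g_{\kappa'}\qquad\text{whenever $\kappa$ and $\kappa'$ end at the same forked face.}
\end{equation}
In that case it is solvable in $O(1+\log m)$ rounds, with a constant that depends only on $\cI$.
\end{theorem}

\begin{proof}
\emph{Necessity.} Let $\delta$ be a solution in $r$ rounds. For a forked face $\tau$, consider the increasing families $y=(y_\omega)_{\omega\supseteq\tau}$ in which $y_\omega$ is a facet of $\Ch^r\omega$. Each gives a section $\delta y$. By (L2), the closed faces containing $\tau$ form a rooted tree. Choosing successively larger facets along this tree, we can extend any facet of $\Ch^r\tau$ to such a family.

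We claim that $\delta y\approx_S\delta y'$ whenever $y_\tau$ and $y'_\tau$ agree on $\chi(S)$. We use downward induction on $\tau$. By (S2), a $\chi(S)$-gallery joins $y_\tau$ to $y'_\tau$ in $\Ch^r\tau$; repeating a facet if needed, it has at least two terms. Extend its intermediate facets to families. For two consecutive families, the $\tau$-components agree on $\chi(U)$ for some $U$ with $S\subseteq U\subseteq\tau$ and $|\tau\setminus U|\leq1$. Their $\omega$-components then agree on $\chi(U)$ for every $\omega\supsetneq\tau$. By the induction hypothesis, their images form a $U$-step. This proves the claim.

Now choose, for each flag $\kappa$ ending at $\sigma$, a facet $h(\kappa)$ of $\Ch^r\sigma$ containing those chosen for its initial segments. Then $g=\delta h$ is a flag assignment. If $S=\kappa\wedge\kappa'$ is non-empty, both $h(\kappa)$ and $h(\kappa')$ contain $h(\kappa_S)$. So the claim gives~\eqref{eq:crit}.

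\medskip
\emph{Sufficiency: the trees.} Let $g$ satisfy~\eqref{eq:crit}. By upward induction, we construct for each closed face $\tau$ a $\tau$-tree $\Gamma_\tau$, coherently marked by the flags ending at $\tau$. If $\tau$ is forked, we also give each node $t$ a section $\lambda_\tau(t)\in\Sec(\tau)$, such that $\lambda_\tau(t_\kappa)=g_\kappa$ and each edge with label $U$ is a $U$-step.

If $\tau$ is linear, $\Gamma_\tau$ is a single node. If $\tau$ is forked, apply Lemma~\ref{lem:join} to disjoint copies of the trees of its lower covers. Its hypotheses hold by (L1) and Lemma~\ref{lem:patterns}. Every flag ending at $\tau$ has the form $\kappa\tau$, where $\kappa$ ends at a lower cover, and we put $t_{\kappa\tau}=t_\kappa$. Since $\tau$ is forked, $\kappa\tau\wedge\kappa'\tau=\kappa\wedge\kappa'$, so this marking is coherent. A node $t$ coming from a forked lower cover $B$ gets the section $\lambda_B(t)|\tau$. The node coming from a linear lower cover $B$ gets $g_{\kappa_B\tau}$. In both cases the marked nodes get the required sections.

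The sections at the ends of any edge with label $U$ are now related by $\approx_U$ in $\Sec(\tau)$. For old edges this is part of the definition of a step, and for new edges it is~\eqref{eq:crit}. Replace each such edge by a path of at least one and at most $|\Sec(\tau)|$ steps whose labels contain $U$. The result is $\Gamma_\tau$. Its marking is still coherent, since labels have only grown.

The number of nodes of $\Gamma_\tau$ is at most $m^F$ times the total for its lower covers. Inserted nodes have degree two, and the degree of an old node grows by at most $|\cC|$. So, for fixed $\cI$, all the trees have polynomial size and bounded degree. One integer $s=O(1+\log m)$ therefore satisfies the hypothesis of Lemma~\ref{lem:extend} for all of them.

\medskip
\emph{Sufficiency: the maps between the complexes.} Put $Q_\tau=Q(\Gamma_\tau)$. If $\sigma$ is a lower cover of $\tau$, every node of $\Gamma_\sigma$ is a node of $\Gamma_\tau$; for linear $\tau$ we identify the two single nodes. Since labels only grow, this induces a chromatic map $\iota_{\sigma\tau}:Q_\sigma\to Q_\tau$ sending $[t]$ into $[t]$.

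For arbitrary closed $\sigma\subseteq\tau$, define $\iota_{\sigma\tau}$ by composing along a chain of lower covers. The result does not depend on the chain. If $\sigma$ is forked, the chain is unique by (L2). If $\sigma$ is linear, $Q_\sigma$ is one simplex. It is sent to the face with colors $\chi(\sigma)$ of $[t_\kappa]$, for some flag $\kappa$ through $\sigma$, and coherence says that this face is the same for all such $\kappa$. Thus $\iota_{\tau\omega}\iota_{\sigma\tau}=\iota_{\sigma\omega}$.

For each facet $X$, define a chromatic map $o_X:Q_X\to T_X$. If $X$ is linear, it sends the only facet to $g(\kappa_X)$. If $X$ is forked, it sends $[t]$ to $\lambda_X(t)_X$; this is well defined because edges are steps. For a closed face $\sigma$, the map $o_X\iota_{\sigma X}$ is the same for all facets $X\supseteq\sigma$. Indeed, it sends $[t]$ to $g(\kappa_\sigma)$ if $\sigma$ is linear, and to $\lambda_\sigma(t)_\sigma$ if $\sigma$ is forked.

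\medskip
\emph{Sufficiency: the protocol.} List the closed faces so that each comes after those it contains. After treating $j$ of them, we will have chromatic maps $f_\sigma:\Ch^{js}\sigma\to Q_\sigma$ for the treated faces, such that $f_{\sigma'}$ restricts to $\iota_{\sigma\sigma'}f_\sigma$ whenever $\sigma\subseteq\sigma'$.

Let $\tau$ be the next face. Put $W=\Ch^{js}\tau$, and let $Z$ be the union of the $\Ch^{js}\sigma$ over closed $\sigma\subsetneq\tau$. The maps $\iota_{\sigma\tau}f_\sigma$ agree on overlaps, by (S1) and because a non-empty intersection of closed faces is closed. They define a chromatic map $Z\to Q_\tau$. Let $f_\tau$ be its extension given by Lemma~\ref{lem:extend}, and replace each earlier $f_\sigma$ by $f_\sigma\pi^s$. This maintains the invariant.

At the end, let $r=s|\cC|$. The maps $o_Xf_X:\Ch^rX\to T_X$ agree on the intersections $\Ch^r(X\cap X')$, so they form a solution in $r$ rounds.
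\end{proof}

\section{A classification of initial models}

We now show that each forbidden configuration can be turned into a task, and combine this with Theorem~\ref{thm:criterion}.

\subsection{Annotation tasks}

In the tasks of this section, each agent announces a part of the input together with a value. Let $\Sn W$ have the same vertices as $\Ch W$, with a simplex for every set of vertices that have distinct colors and nested views. Let $P$ be either $\Ch$ or $\Sn$.

An \emph{annotation task over $P$} is specified by a finite non-empty set of values for each vertex of $PI$, and by constraints. Each constraint is attached to a simplex of $PI$ and restricts the values of its vertices. The facets of $T_X$ are the sets $\{(w,x_w):w\in Y\}$, where $Y$ is a facet of $PX$ and the values $x_w$ satisfy all constraints attached to faces of $Y$. When we do not specify the values of a vertex, it has a single dummy value.

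We write a solution as $\delta(u)=(\phi(u),x(u))$, where $\phi:\Ch^rI\to PI$ is chromatic.

\begin{lemma}\label{lem:annot}
Let $(\phi,x)$ solve an annotation task in $r$ rounds.
\begin{enumerate}
\item If $\sigma$ is closed and $u\in\Ch^r\sigma$ is a copy of $v$, then $\phi(u)$ is a copy of $v$ whose view is contained in $\sigma$.
\item Let $D,E$ be incomparable closed faces of a facet, $d\in D\setminus E$ and $e\in E\setminus D$. The path $\Ch^r\{d,e\}$ has consecutive vertices $u',u,u''$, copies of $d,e,d$ respectively, such that the view of $\phi(u')$ is contained in $D$ and the view of $\phi(u'')$ is not.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), $\phi(u)$ has the color of $v$ and lies in $PX$ for every facet $X\supseteq\sigma$. These facets intersect in $\sigma$.

For (2), the path alternates between copies of $d$ and of $e$. Its first vertex lies in $\Ch^r\{d\}$, so by (1) it announces a view contained in $D$. Likewise, its last vertex announces a view contained in $E$, which contains $e$ but not $d$. The preceding vertex announces a view that contains $d$ and is nested with that one. This view must contain $e$, so it is not contained in $D$. The change occurs between two successive copies of $d$.
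\end{proof}

For a butterfly $D,E,B,C$, we always choose vertices
\[
d\in D\setminus E,\qquad e\in E\setminus D,\qquad b\in B\setminus C,\qquad c\in C\setminus B.
\]
They are distinct, and $\{d,e,b\}\subseteq B$ and $\{d,e,c\}\subseteq C$ are triangles of $I$. Let $u',u,u''$ be as in Lemma~\ref{lem:annot}. By (S2), the link of $u$ in $\Ch^r\{d,e,b\}$ is a path from $u'$ to $u''$, made of copies of $d$ and $b$. We call it the \emph{$B$-path} of $u$. The \emph{$C$-path} is defined in the same way in $\Ch^r\{d,e,c\}$.

\subsection{When knowledge characterizes solvability}

\begin{proposition}\label{prop:bisim}
If $\cI$ is not chordal, there is an unsolvable task $\cT$ such that $\cI[\cT]$ is bisimilar to $\cI[\IS^1]$. This task has no obstruction for any number $r\geq1$ of rounds.
\end{proposition}

\begin{proof}
We construct an unsolvable annotation task over $\Ch$ with two properties. Every constraint prescribes the sum modulo $2$ of two bits on an edge, and every simplex of $\Ch I$ contains at most one constrained edge.

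These properties suffice. They imply that any valid annotation of a simplex, including the empty one, extends to every facet containing that simplex. Relate each world of $\cI[\cT]$ to the facet of $\Ch I$ that it annotates. This relation is total in both directions, and preserves valuations and agreement. For the back condition, let $Y$ be an annotated facet and let $Y'$ be any facet of $\Ch I$. Restrict the annotation to $Y\cap Y'$ and extend it to $Y'$. The two annotated facets agree wherever $Y$ and $Y'$ do. So the models are bisimilar. A positive formula valid in $\cI[\cT]$ is then valid in $\cI[\IS^1]$, and also in $\cI[\IS^r]$ by knowledge gain along $\pi^{r-1}$.

By Lemma~\ref{lem:patterns}, there are two cases.

\emph{A ring.} Every copy of a vertex $v_i$ carries a bit. We constrain each edge that joins a copy of $v_i$ to a copy of $v_{i+1}$ and has both views contained in $B_i$. Its two bits must differ if $i=0$, and must be equal otherwise.

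Suppose that a simplex contains constrained edges for the indices $i$ and $j$. The largest view on these edges is contained in $B_i$, say, and it contains $v_j$ and $v_{j+1}$. Hence $j=i$, and the edges coincide.

In a solution, $\phi$ maps every edge of the path $\Ch^r\{v_i,v_{i+1}\}$ to a constrained edge, by Lemma~\ref{lem:annot}(1). This path has odd length. So the bits at its ends differ for $i=0$ and are equal for every other $i$. This is impossible, because the $k$ paths form a cycle.

\emph{A butterfly.} Every copy of $d$, $b$ or $c$ carries a bit. For a copy $w$ of $d$, put $\varepsilon(w)=0$ if its view is contained in $D$, and $\varepsilon(w)=1$ otherwise. On an edge joining such a $w$ to a vertex $w'$, we require
\[
\begin{array}{ll}
x_{w'}=x_w&\text{if $w'$ is a copy of $b$ and both views are contained in $B$,}\\[2pt]
x_{w'}=x_w+\varepsilon(w)\bmod 2&\text{if $w'$ is a copy of $c$ and both views are contained in $C$.}
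\end{array}
\]
No simplex contains edges of both kinds: since $b\notin C$ and $c\notin B$, the views of its copies of $b$ and $c$ would not be nested.

Given a solution, take $u',u,u''$ from Lemma~\ref{lem:annot}(2). By Lemma~\ref{lem:annot}(1), the first constraint applies all along the $B$-path of $u$, and gives $x(u')=x(u'')$. The second applies all along the $C$-path, and gives $x(u')+0=x(u'')+1$ modulo $2$. This is a contradiction.
\end{proof}

\begin{theorem}[reach of the logical method]\label{thm:logic}
Let $\cI$ be a finite simplicial model whose facets have distinct valuations. The following are equivalent.
\begin{enumerate}
\item $\cI$ is chordal.
\item There is a positive formula $\Phi$, depending only on $\cI$ and valid in none of the models $\cI[\IS^r]$, such that a task $\cT$ is unsolvable if and only if $\Phi$ is valid in $\cI[\cT]$.
\item Every unsolvable task has, for every $r$, an obstruction for $r$ rounds.
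\item Every task $\cT$ such that $\cI[\cT]$ is bisimilar to $\cI[\IS^1]$ is solvable.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (3). Taking $r=1$ shows that (3) implies (4). Proposition~\ref{prop:bisim} shows that (4) implies (1). It remains to derive (2) from (1).

Let $\cI$ be chordal. A closed face that is not a facet lies in two distinct facets. As there is no butterfly, it is linear. In particular, all forked faces are facets.

For each facet $X$ we build a coherently marked tree $\Theta_X$ whose nodes are the flags ending at $X$. If $X$ is linear, it is a single node. If $X$ is forked, these flags correspond to the lower covers of $X$, and we apply Lemma~\ref{lem:join} to one node for each lower cover. Call the edges of these trees \emph{inner}. Then apply Lemma~\ref{lem:join} again, to all the facets and their trees $\Theta_X$, and call the new edges \emph{outer}. We obtain a coherently marked tree $\Theta$. Its nodes are the flags that end at facets, and each edge $\kappa\kappa'$ has label $\kappa\wedge\kappa'$.

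Root $\Theta$ anywhere. For a node $\kappa$ ending at $X$, define from the leaves upward
\[
\Phi_\kappa=\neg\inp_X\ \vee\bigvee_{\text{inner children }\kappa'}\CK^X_{\chi(\kappa\wedge\kappa')}\Phi_{\kappa'}\ \vee\bigvee_{\text{outer children }\kappa'}\DK_{\chi(\kappa\wedge\kappa')}\Phi_{\kappa'},
\]
where $\neg\inp_X$ is written as a disjunction of literals. Let $\Phi$ be the formula at the root.

Unfolding the semantics, $\Phi$ fails somewhere in $\cI[\cT]$ if and only if we can choose a facet $z_\kappa$ of $T_X$, for each facet $X$ and each flag $\kappa$ ending at $X$, such that:
\begin{itemize}
\item for each inner edge $\kappa\kappa'$ of $\Theta_X$, a $\chi(\kappa\wedge\kappa')$-gallery in $T_X$ joins $z_\kappa$ to $z_{\kappa'}$;
\item for each outer edge $\kappa\kappa'$, the facets $z_\kappa$ and $z_{\kappa'}$ agree on $\chi(\kappa\wedge\kappa')$.
\end{itemize}

A flag assignment satisfying~\eqref{eq:crit} provides such a choice. Conversely, take such a choice. By coherence, $z_\kappa$ and $z_{\kappa'}$ agree on $\chi(\kappa\wedge\kappa')$ for all nodes $\kappa,\kappa'$. So we get a flag assignment by putting $g(\kappa)=z_\kappa$ on the nodes and, for each closed face $S$ that is not a facet, letting $g(\kappa_S)$ be the face with colors $\chi(S)$ of any $z_\kappa$ with $S\in\kappa$. If $\kappa,\kappa'$ end at the same facet $X$, the path between them lies in $\Theta_X$ and all its labels contain $\kappa\wedge\kappa'$. Concatenating the galleries gives~\eqref{eq:crit}.

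By Theorem~\ref{thm:criterion}, $\Phi$ fails somewhere in $\cI[\cT]$ exactly when $\cT$ is solvable. Finally, $\cI[\IS^r]$ is isomorphic to $\cI[\cT]$ for the solvable task with $T_X=\Ch^rX$. So $\Phi$ is not valid in it.
\end{proof}

Fixpoints are needed only to make $\Phi$ independent of $r$. If we restrict every operator $\CK^X_J$ to galleries of length at most $j$, we get a consequence of $\Phi$ that can be written positively with distributed knowledge alone. For $j$ large enough, it still fails somewhere in the finite model $\cI[\IS^r]$.

\begin{example}
For the model of Example~\ref{ex:row}, a task is unsolvable if and only if its product update validates
\[
\neg\inp_{X_1}\vee\DK_{\{g,w\}}\Bigl(\neg\inp_{X_2}\vee\CK^{X_2}_\emptyset\bigl(\neg\inp_{X_2}\vee K_b\,\neg\inp_{X_3}\bigr)\Bigr).
\]
\end{example}

\subsection{When solvability is decidable}

We use one family of tasks for all the remaining lower bounds. Let $K$ be a finite complex without colors, and declare some vertices of $I$ \emph{active}. For each simplex $\sigma$ of $I$ that contains an active vertex, let $K_\sigma$ be a non-empty subcomplex of $K$. The corresponding \emph{agreement task} is the following annotation task over $\Sn$. A copy $(v,\sigma)$ of an active vertex takes a vertex of $K_\sigma$ as its value. In every simplex, the values of the copies of active vertices must span a simplex of $K$.

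Let $W_{\mathrm{act}}$ be the subcomplex of $\Ch I$ induced by the copies of active vertices. For a non-empty simplex $\gamma$ of $W_{\mathrm{act}}$, put $K(\gamma)=K_\sigma$, where $\sigma$ is the largest view in $\gamma$.

\begin{lemma}\label{lem:agree}
If there is a continuous map $|W_{\mathrm{act}}|\to|K|$ that sends each non-empty simplex $\gamma$ into $|K(\gamma)|$, then the agreement task is solvable.
\end{lemma}

\begin{proof}
By (S2) and simplicial approximation, there are $s$ and a simplicial map $f:\Ch^sW_{\mathrm{act}}\to K$ with $f(\Ch^s\gamma)\subseteq K(\gamma)$ for all $\gamma$.

The agents run one round. Those with an inactive input announce their view from that round. The others run $s$ further rounds, ignoring the agents with inactive inputs. An immediate snapshot execution restricted to a set of agents is again such an execution, so their states form a simplex of $\Ch^sW_{\mathrm{act}}$. An agent in state $u$ takes the smallest $\gamma$ with $u\in\Ch^s\gamma$, which contains its own first-round vertex. It announces the largest view in $\gamma$, with the value $f(u)\in K(\gamma)$.

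All announced views are first-round views of the execution. So they are nested and contained in the input facet. The values span a simplex because $f$ is simplicial.
\end{proof}

We will obtain the continuous map from a standard observation. Given contractible subspaces $Y(\gamma)$ of a space, increasing with $\gamma$, one can build a map sending each $\gamma$ into $Y(\gamma)$ by extending over one skeleton at a time.

Let $R_\cI(m)$ be the least $r$ such that every solvable task of size at most $m$ over $\cI$ has a solution in $r$ rounds.

\begin{theorem}[trichotomy]\label{thm:decide}
Fix a finite simplicial model $\cI$ whose facets have distinct valuations.
\begin{enumerate}
\item If $\cI$ is hierarchical, solvability of tasks over $\cI$ is decidable in polynomial time, and $R_\cI(m)=0$.
\item If $\cI$ is locally chordal but not hierarchical, solvability is decidable in polynomial time, and $R_\cI(m)=\Theta(\log m)$.
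\item If $\cI$ is not locally chordal, solvability is undecidable, and $R_\cI$ has no computable upper bound.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $\cI$ be locally chordal. Since $\cI$ is fixed, there are polynomially many flag assignments and sections. The relations $\approx_S$ are computed from the facets downward, as connected components of graphs on $\Sec(\tau)$. So~\eqref{eq:crit} can be tested for every $g$ in polynomial time. Theorem~\ref{thm:criterion} also gives $R_\cI(m)=O(\log m)$.

If $\cI$ is hierarchical, every closed face is linear. Take a flag assignment $g$ of a solvable task. Send each input vertex $v$ to the vertex of color $\chi(v)$ in $g(\kappa_S)$, where $S$ is the smallest closed face containing $v$. This sends each facet $X$ to $g(\kappa_X)\in T_X$, so it is a solution in zero rounds.

\medskip
\emph{The logarithmic lower bound.} If $\cI$ is not hierarchical, some facet has incomparable closed faces $D,E$. Choose $d\in D\setminus E$ and $e\in E\setminus D$, and make these two vertices active. Let $K$ be the path on $0,\dots,N$. Put $K_\sigma=\{0\}$ if $\sigma\subseteq D$, $K_\sigma=\{N\}$ if $\sigma\subseteq E$, and $K_\sigma=K$ otherwise. These complexes are contractible and increase with $\sigma$, so the agreement task is solvable by Lemma~\ref{lem:agree}. Its size is $O(N)$. In any solution, the values along $\Ch^r\{d,e\}$ go from $0$ to $N$ by Lemma~\ref{lem:annot}(1), changing by at most one on each edge. Hence $3^r\geq N$.

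\medskip
\emph{Undecidability.} It is undecidable whether a given edge loop $L$ in a finite complex $K$ is contractible; this is the topological form of the word problem for groups~\cite{Stillwell,HR}. Attaching a mapping cylinder makes the loop simple. After barycentric subdivisions, we may assume that $L$ is an induced cycle with as many edges as we need.

By Lemma~\ref{lem:patterns}, some facet $X$ contains a ring or a butterfly. In each case we compute from $(K,L)$ an agreement task that is solvable if and only if $L$ is contractible.

For a ring, make the $v_i$ active. Choose distinct vertices $p_0,\dots,p_{k-1}$ in cyclic order on $L$, and let $L_i$ be the arc from $p_i$ to $p_{i+1}$. Put
\[
K_\sigma=K\cap\bigcap_{i\,:\,\sigma\subseteq B_i}L_i .
\]
If $v_j\in\sigma$, then $K_\sigma$ is one of $\{p_j\}$, $L_{j-1}$, $L_j$ and $K$.

For a butterfly, make $d,b,c$ active, but not $e$. Split $L$ into two arcs $L_B,L_C$ from a vertex $p$ to a vertex $q$, each with at least two edges. Put
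\[
K_\sigma=
\begin{cases}
\{p\}&\text{if }\sigma\subseteq D,\\
\{q\}&\text{if }\sigma\subseteq B\cap C\text{ and }\sigma\not\subseteq D,\\
L_B&\text{if }\sigma\subseteq B\text{ and }\sigma\not\subseteq C,\\
L_C&\text{if }\sigma\subseteq C\text{ and }\sigma\not\subseteq B,\\
K&\text{otherwise.}
\end{cases}
\]
In both cases all the arcs are induced subcomplexes of $K$.

Suppose that $L$ is contractible. We first check that $K(\gamma)$ increases with $\gamma\in W_{\mathrm{act}}$. For a ring this is clear. For a butterfly it could fail only if the largest view of $\gamma$ were contained in $B\cap C$. But then $\gamma$ is a single copy of $d$, and has no non-empty proper face. Now let $\mathbb D$ be a disc with boundary $|L|$, and extend the inclusion of $|L|$ to a continuous map $H:\mathbb D\to|K|$. Put $Y(\gamma)=\mathbb D$ if $K(\gamma)=K$, and $Y(\gamma)=|K(\gamma)|\subseteq\partial\mathbb D$ otherwise. These spaces are contractible and increase with $\gamma$. So some map $|W_{\mathrm{act}}|\to\mathbb D$ sends each $\gamma$ into $Y(\gamma)$. Composing it with $H$ and applying Lemma~\ref{lem:agree}, we see that the task is solvable.

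Conversely, take a solution in $r$ rounds. In the ring case, the values define a simplicial map from the ball $\Ch^r\{v_0,\dots,v_{k-1}\}$ to $K$. By Lemma~\ref{lem:annot}(1), it sends $\Ch^r\{v_i,v_{i+1}\}$ to a walk in $L_i$ from $p_i$ to $p_{i+1}$. The concatenation of these walks is homotopic to $L$, and it is the image of a loop in a ball. So $L$ is contractible.

In the butterfly case, $\{d,e,b,c\}$ is a face of $X$. Take $u',u,u''$ from Lemma~\ref{lem:annot}(2). By Lemma~\ref{lem:annot}(1) applied to $B\cap C$, the values at $u'$ and $u''$ are $p$ and $q$. By (S2), the link of $u$ in $\Ch^r\{d,e,b,c\}$ is a disc. All its vertices are copies of active vertices, so the values map it simplicially to $K$. This disc contains the $B$-path and the $C$-path of $u$. By Lemma~\ref{lem:annot}(1), they are sent to walks from $p$ to $q$ in $L_B$ and in $L_C$ respectively. Again $L$ is contractible.

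This proves undecidability. Since solvability in a given number of rounds is a finite search, a computable bound on $R_\cI$ would make solvability decidable.
\end{proof}

\subsection{Applications}

We locate some concrete models in the classification, always with distinct valuations on distinct worlds.

\paragraph{Two agents.}
Here $I$ is a graph. It is always locally chordal, which recovers decidability for two agents. The graph $G(\cI)$ is the barycentric subdivision of $I$ with the leaves of $I$ removed. So the logical method is complete if and only if $I$ is a forest. The failure found for equality negation~\cite{GLLR} thus occurs exactly on the input graphs that have a cycle.

\paragraph{Three agents.}
A butterfly inside a facet needs four vertices, and a ring inside a triangle must consist of its three edges. So solvability over $\cI$ is undecidable if and only if \emph{some triangle shares each of its edges with another triangle}. This is the case for binary inputs. It is also the case for the torus of~\cite{GLR}, in which three of four cards are dealt.

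If the deck has only three cards, no edge is shared, and solvability is in polynomial time. The graph $G(\cI)$ is then bipartite, with $15$ nodes and $18$ edges, so it is not chordal. On this model the logical method is incomplete although solvability is easy to decide.

\paragraph{A contractible counterexample.}
Take two triangles that share an edge $\{d,e\}$, and attach one more triangle at $d$ alone and one at $e$ alone. This model with four worlds is contractible, so it has no non-trivial covering space. It contains a butterfly, and therefore carries an unsolvable task that is bisimilar to the one-round protocol.

\paragraph{Undecidability without a ring.}
Take a tetrahedron $\{d,e,b,c\}$ and attach four more along $\{d\}$, $\{e\}$, $\{d,e,b\}$ and $\{d,e,c\}$, using new vertices elsewhere. This model has four agents, five worlds and no ring. Its central facet contains a butterfly, so solvability over it is undecidable.

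\paragraph{Many agents.}
Suppose that any two agents together know the whole initial state, as when their inputs are the values of an unknown affine function at distinct points of a finite field. Then distinct facets share at most one vertex, and the model is locally chordal. For each such model, whatever its number of agents, solvability is in polynomial time.

\section{Conclusions}

For finite initial models with distinct valuations, two configurations of closed faces govern wait-free task computability in the DEL framework. If neither a ring nor a butterfly occurs, one epistemic formula characterizes solvability. If one occurs, some unsolvable task is bisimilar to the one-round protocol. If one occurs inside a single world, solvability becomes undecidable.

Several questions remain. Our formula uses distributed knowledge, and we have not determined where individual and common knowledge alone are complete. If distinct worlds may satisfy the same formulas, fewer tasks can be specified, and our lower bounds need not apply. The exponent in our polynomial bound depends on $\cI$, and we have not studied the problem with $\cI$ as part of the input. It would also be interesting to find the forbidden configurations for other communication models, such as those with a bounded number of crashes.

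\end{document}
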